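# Logarithmic Regret with Endogenous Covariates: When It Is Attainable and at What Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a linear contextual bandit with endogenous covariates can be learned with logarithmic regret, and finds the optimal coefficient of the logarithm. Li, Luo and Zhang (2021) obtained regret $O(\log T)$ when the instruments identify every coefficient from data generated by the optimal policy. We show that local identification of the policy itself is sufficient, and also necessary. The optimal coefficient is the sum of an estimation cost and an exploration cost. An algorithm that audits its greedy decisions with a sequential randomization test approaches this sum without knowing the noise distribution. The lower bounds apply to noise with a Gaussian component.

## 1. Introduction

This paper studies how much an online algorithm must lose when its covariates are correlated with the noise in its rewards. An algorithm with low regret follows the optimal policy almost all the time, so nearly all of its data come from that one policy. With endogenous covariates, such data can be consistent with very different beliefs about the arms that were not chosen.

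Li, Luo and Zhang (2021), henceforth LLZ, address this problem with instrumental variables (IVs). With $K$ arms and $p$ covariates, their IV-Greedy algorithm has regret $O(\log T)$ if the IVs identify all $Kp$ coefficients under the optimal policy. This rank condition requires at least $Kp$ instruments, and it fails whenever some arm is never optimal. The algorithm also begins with two phases of logarithmic length, whose coefficients must exceed thresholds that depend on the unknown instance.

Our first result replaces the rank condition with a necessary and sufficient condition. Coefficients may remain unidentified under the optimal policy, as long as small unidentified changes leave that policy optimal. Under this condition, an algorithm that needs no instance-dependent tuning has regret $O(\log T)$. When the condition fails, no algorithm has logarithmic regret uniformly over nearby instances.

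Our second result identifies the optimal coefficient of $\log T$ as $C_{\rm est}+C_{\rm exp}$. The first term is the cost of small mistakes near the decision boundary. The second is the cost of ruling out beliefs that the optimal policy's data cannot refute, and it vanishes under the LLZ rank condition. We prove upper and lower bounds for the sum, along with a central limit theorem for the identified coefficients.

The paper adds to the literature on bandits with endogeneity. In models with arm-specific features, Zhang, Chen and Singh (2022) and Della Vecchia and Basu (2023) use IVs to obtain regret of order $\sqrt T$, up to logarithms. Krishnamurthy, Wu and Syrgkanis (2018) obtain that order by randomization, and Kim, Kim and Oh (2025) add a gap-dependent logarithmic bound for fixed features. For exogenous covariates, Goldenshluger and Zeevi (2013) established the order $\log T$. We know of no earlier necessary and sufficient condition, or sharp constant, for the LLZ model.

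The paper also draws on several other lines of work. The term $C_{\rm exp}$ is a program of the type introduced by Lai and Robbins (1985) and Graves and Lai (1997). Lattimore and Szepesvári (2017) and Hao, Lattimore and Szepesvári (2020) attain such constants in Gaussian linear models with finitely many contexts, and we borrow the former's device of a short warm-up with a rarely used recovery phase. Acting greedily until a test objects follows Bastani, Bayati and Khosravi (2021). Our test is a sequential form of Fisher's (1935) randomization test, close to that of Grünwald, Henzi and Lardy (2024). The term $C_{\rm est}$ involves the efficient variance of Hansen (1982) and Chamberlain (1987), which we reach by stochastic approximation as in Chen et al. (2023). Its lower bound adapts an argument of Rissanen (1986). Related identification conditions appear in linear-quadratic control (Ziemann and Sandberg 2021; Liu 2026; Vignola, Zeilinger and Lee 2026) and in the analysis of greedy bandit algorithms (Slivkins, Xu and Zuo 2025).

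Section 2 sets up the model, and Section 3 explains the identification problem through an example. Section 4 describes the algorithm, Section 5 states the results, and Section 6 concludes. Proofs are in the Appendix.

## 2. Background

In period $t=1,\dots,T$, an agent observes covariates $v_t\in\mathbb R^p$ and instruments $z_t\in\mathbb R^q$, pulls an arm $a_t\in\{1,\dots,K\}$, and receives
$$R_t=v_t^\top\alpha_{a_t}+\varepsilon_t=\tilde v_t^\top\alpha+\varepsilon_t .$$
Here $\alpha\in\mathbb R^d$, with $d=Kp$, stacks the arms' coefficients, and $\tilde v_t$ has $v_t$ in block $a_t$ and zeros elsewhere. The triples $(v_t,z_t,\varepsilon_t)$ are i.i.d. with $\mathbb E[z\varepsilon]=0$, while $\mathbb E[\varepsilon\mid v]$ need not vanish. If the noise is known to have mean zero, the constant counts as an instrument. An *instance* consists of $\alpha$ and the law of the triple. Algorithms know $T$ and may randomize.

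Let $a(v,\beta)$ be the smallest maximizer of $v^\top\beta_a$. The oracle pulls $a^*=a(v,\alpha)$, with stacked covariates $v^*$ and reward $R^*=v^{*\top}\alpha+\varepsilon$. For $u\in\mathbb R^d$, write
$$\ell_a=v^\top(\alpha_{a^*}-\alpha_a),\qquad \Delta=\min_{a\ne a^*}\ell_a,\qquad Y_a(u)=v^\top(u_a-u_{a^*}).$$
The loss of the agent's decisions, as judged by a belief $\beta$, is
$$L_t(\beta)=\sum_{s\le t}\Big(\max_a v_s^\top\beta_a-v_s^\top\beta_{a_s}\Big),$$
and $\mathsf{Regret}(T)=\mathbb E L_T(\alpha)$. For $\beta=\alpha+u$, the summand equals
$$\max_a\{Y_a(u)-\ell_a\}+\ell_{a_s}-Y_{a_s}(u).\tag{1}$$
In particular, the oracle's expected loss under that belief is the convex function
$$F(u)=\mathbb E\max_a\{Y_a(u)-\ell_a\}\ge0 .$$

Finally, set $A=\mathbb E[zv^{*\top}]$, $N=\ker A$ and $\Lambda=\mathbb E[\varepsilon^2zz^\top]$. Let $\Pi$ be the orthogonal projection onto $N^\perp$. The LLZ rank condition says that $N=\{0\}$.

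## 3. Twin Instances: An Example

For $u\in N$, the *twin* indexed by $u$ is the instance with coefficients $\alpha+u$ and noise $\varepsilon-v^{*\top}u$. Its instruments are valid, and the reward of arm $a$ is shifted by $Y_a(u)$. Since $Y_{a^*}(u)=0$, an agent who follows the original oracle cannot tell the two instances apart. The twins that matter are those that call for another policy:
$$\mathcal B=\text{closure of }\{u\in N:F(u)>0\}.$$

To refute them, the agent must pull inferior arms. A *design* is a bounded measurable function $w(a,v,z)\ge0$ describing how often she does so. Let $D_{v,z}(y)$ be the Kullback–Leibler (KL) divergence of the law of $\varepsilon$ relative to that of $\varepsilon+y$, both conditional on $(v,z)$. Define
$$\operatorname{cost}(w)=\sum_a\mathbb E[w(a,v,z)\ell_a],\qquad I(w,u)=\sum_a\mathbb E\big[w(a,v,z)D_{v,z}(Y_a(u))\big],$$
$$C_{\rm exp}=\inf\{\operatorname{cost}(w): I(w,u)\ge1\text{ for all }u\in\mathcal B\}.\tag{2}$$

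As an example, take $K=2$, $v=(1,x)$ and $\alpha_1-\alpha_2=(0,g)$ with $g>0$. Let $z$ consist of the constant and one variable correlated with $x$. Given $(v,z)$, let $\varepsilon$ be normal with variance $\sigma^2$. The map $u\mapsto u_1-u_2=(y_0,y_1)$ is a bijection from $N$ to $\mathbb R^2$, so the oracle's data say nothing about the difference between the arms.

Suppose first that $x$ is uniform on $\{\pm1,\pm2\}$. Then $\mathcal B=\{|y_0|-y_1\ge g\}$, which excludes zero. By convexity it suffices to consider symmetric designs. If the weights on the inferior arm have total mass $m_0$ and second moment $m_2$ in $x$, the cost is $g(2m_0+m_2)/3$. The constraint in (2) becomes $1/m_0+1/m_2\le g^2/(2\sigma^2)$. The optimum has $m_2=\sqrt2\,m_0$, so
$$C_{\rm exp}=\frac{2(1+\sqrt2)^2\sigma^2}{3g}.$$
This turns out to be the optimal coefficient of $\log T$, although only half of the instruments required by LLZ are available.

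If $x$ is instead uniform on $[-2,2]$, then $0\in\mathcal B$, and the worst-case regret over nearby twins is at least of order $T^{1/3}$. Further instruments that make $N=\{0\}$ restore logarithmic regret, which then comes entirely from estimating the threshold. Adding a dominated third arm makes both costs positive.

## 4. IV-Audit Algorithm

### 4.1 Structure

Let $\phi_1=0,\phi_2,\dots$ enumerate the polynomials with rational coefficients in $a$ and in the hyperbolic tangents of the coordinates of $(v,z,r)$, where $r$ stands for a reward. Each is bounded and Lipschitz. Let $w_1,w_2,\dots$ enumerate the designs $e^{\phi_i}$ for which $\phi_i$ does not involve $r$. Put
$$G(w,\phi,u)=\sum_a\mathbb E\Big[w(a,v,z)\big\{\phi(a,v,z,R^*-Y_a(u))-e^{\phi(a,v,z,R^*)}+1\big\}\Big].$$
The algorithm takes the horizon $T$ and an integer $j\ge1$, the number of designs it compares. We write $\lambda=\log T$ and use $^+$ for the pseudo-inverse. Its behavior for small $T$ is arbitrary.

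**Phase 1: Initialization.** Set $n=\lceil\sqrt\lambda\rceil$ and pull each arm $n$ times. Let $\bar\alpha_a=(\sum z_tv_t^\top)^+\sum z_tR_t$, with sums over the pulls of arm $a$.

Form estimates $\hat A,\hat\Lambda,\hat F,\hat G,\widehat{\operatorname{cost}}$ by averaging over the $Kn$ periods. In these averages, $\bar\alpha$ replaces $\alpha$, the arm $a(v_t,\bar\alpha)$ replaces $a^*$, and $R_t-\tilde v_t^\top\bar\alpha$ replaces $\varepsilon_t$. Set the singular values of $\hat A$ below $n^{-1/4}$ to zero. Define
$$\hat\Gamma=\hat\Lambda+\frac{\rm Id}{\log n},\qquad \hat M=(\hat\Gamma^{-1/2}\hat A)^+\hat\Gamma^{-1/2},$$
$$\hat{\mathcal B}=\{u\in\ker\hat A:\|u\|\le\log n,\ \hat F(u)\ge n^{-1/4}\}.$$
Choose $\hat w\in\{w_1,\dots,w_j\}$ to maximize $\inf_{u\in\hat{\mathcal B}}\max_{i\le j}\hat G(w,\phi_i,u)/\widehat{\operatorname{cost}}(w)$. Take $w_1$ if this is undefined.

**Phase 2: Audited Learning.** Start from $\beta_n=\bar\alpha$, with all scores $S(\phi_i,\beta)$ equal to zero. After period $t$, let $\mathcal C_t$ be the set of $\beta$ such that
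$$\|\beta\|\le\lambda,\qquad \Big\|\sum_{s\le t}z_s(R_s-\tilde v_s^\top\beta)\Big\|\le\lambda\sqrt t,\qquad S(\phi_i,\beta)\le\lambda+i\ \text{ for all }i.$$
A belief $\beta\in\mathcal C_t$ *raises an alarm* if $L_t(\beta)>\lambda^{11}$. Let $\beta_{s-1}$ be the current estimate, and let $\hat a=a(v,\beta_{s-1})$ be the greedy arm in the next period.

- If there is no alarm, the next period is *greedy*. Pull $\hat a$ and set
$$\beta_s=\beta_{s-1}+s^{-1}\hat Mz(R-\tilde v^\top\beta_{s-1}).\tag{3}$$
As a safeguard, keep $\beta_s=\beta_{s-1}$ if (3) lies farther than $n^{-1/4}$ from $\bar\alpha$.

- If there is an alarm, the next period is an *audit*, and the estimate is unchanged. Draw $\iota=a$ with probability $\pi_a=\hat w(a,v,z)/\lambda$, and $\iota=0$ with the remaining probability. Pull arm $\iota$ if $\iota\ne0$, and $\hat a$ otherwise. With $a'$ the arm pulled and $r_\beta=R-v^\top(\beta_{a'}-\beta_{\hat a})$, add to each $S(\phi,\beta)$ the increment
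$$X(\phi,\beta)=\mathbb I(\iota\ne0)\,\phi(\iota,v,z,r_\beta)-\sum_a\pi_a\big(e^{\phi(a,v,z,r_\beta)}-1\big).$$

**Phase 3: Recovery.** If the number of audits reaches $\lceil\lambda^3\rceil$, discard the data and repeat Phase 1 with $n=\lceil\lambda^4\rceil$. Restart (3) from the new $\bar\alpha$, and make every later period greedy.

### 4.2 Key Features of the Algorithm

The audit needs no model of the noise. The quantity $r_\beta$ is the reward that the greedy arm would have paid if $\beta$ were true. At $\beta=\alpha$ it does not depend on the agent's draw $\iota$, whatever the form of endogeneity. At a false belief it does, and the best test function detects this at exactly the rate $I(w,u)$ in (2).

The initial phase is also shorter than $\log T$, so its failure probability is far above $1/T$. This is affordable because the alarm limits the damage from a failure to a power of $\log T$. Initialization therefore adds nothing to the leading constant.

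## 5. Theoretical Results

**Assumption 1.** The vectors $v$ and $z$ are bounded, $\mathbb Ee^{c\varepsilon^2}<\infty$ for some $c>0$, and $\mathbb E[z\varepsilon]=0$. The matrix $\mathbb E[zz^\top]$ is positive definite, and $\mathbb E[zv^\top]$ has rank $p$.

**Assumption 2 (margin).** For some $L_0$, $\Pr(\Delta\le h)\le L_0h$ for all $h>0$.

**Assumption 3 (local policy identification).** $0\notin\mathcal B$. Equivalently, the oracle policy remains optimal at $\alpha+u$ for all small $u\in N$.

The assumptions of LLZ imply all three. The rank requirement in Assumption 1 is ordinary IV relevance. It needs only $p$ instruments, and without it no policy identifies $\alpha$.

We say that $H$ *exists* if
$$F(u)=\tfrac12u^\top Hu+o(\|u\|^2)\quad\text{as }u\to0 .$$
Thus $H$ is the Hessian at $\alpha$ of the convex function $W(\beta)=\mathbb E\max_av^\top\beta_a$. By Alexandrov's theorem, a finite convex function has a second-order expansion almost everywhere. So for any covariate law, $H$ exists for almost every $\alpha$.

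By the Gauss–Markov theorem, $M\Lambda M^\top$ has a smallest value $V$, in the positive semidefinite order, among matrices $M$ with $MA=\Pi$. If $\Lambda$ is invertible, then $V=(A^\top\Lambda^{-1}A)^+$. Define
$$C_{\rm est}=\tfrac12\operatorname{tr}(HV).$$

A lower bound on exploration must exclude algorithms that simply gamble against the twins. We call an algorithm *reliable* if, for every instance satisfying Assumption 1 and every $\eta>0$,
$$\Pr(L_T(\alpha)\ge\eta T)\le T^{-1+o(1)}.$$
By Markov's inequality, this is weaker than the usual requirement of subpolynomial regret.

### 5.1 Regret Analysis

**Theorem 1.** *For every $j\ge1$, IV-Audit has the following properties.*

1. *It is reliable.*
2. *Under Assumptions 1–3, its regret is $O(\log T)$. If $\Lambda$ is invertible, this holds uniformly over the twins with sufficiently small $\|u\|$.*
3. *Under Assumptions 1–3, if $H$ exists, then*
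$$\limsup_{T\to\infty}\frac{\mathsf{Regret}(T)}{\log T}\le C_{\rm est}+C_{\rm exp}+\eta_j ,$$
*where $\eta_j$ depends on the instance and tends to zero as $j\to\infty$. If $N=\{0\}$, then $C_{\rm exp}=\eta_j=0$ for every $j$.*

For the converse results, call an instance *smooth* if $\varepsilon=\varepsilon'+\tau\xi$, where $\tau>0$ and $\xi$ is standard normal and independent of $(v,z,\varepsilon')$. The value of $\tau$ may be arbitrarily small.

Call an instance *stable* if Assumption 3 and the rank of $A$ are preserved when $\alpha$ is moved slightly and the law of $(v,z)$ is reweighted by a density uniformly close to one. Under Assumptions 1 and 2, stability holds in each of these cases:

- $N=\{0\}$;
- some arms have gaps bounded away from zero, and the columns of $A$ for the other arms are independent;
- $q=p$ and $\Delta$ is bounded away from zero.

**Theorem 2.** *Consider a smooth and stable instance satisfying Assumptions 1–3, and let $\eta>0$. It is the member $\theta=0$ of a family of smooth instances, indexed by a ball in $\mathbb R^d$, that have coefficients $\alpha+\theta$ and satisfy Assumptions 1 and 3. For every reliable algorithm and Lebesgue-almost every $\theta$, the matrix $H$ exists at instance $\theta$ and*
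$$\liminf_{T=2^k\to\infty}\frac{\mathsf{Regret}_\theta(T)}{\log T}\ge(1-\eta)\,C_{\rm est}(\theta)+C_{\rm exp}(\theta).$$
*If $N=\{0\}$, reliability is not needed.*

The null set accommodates superefficiency, as in ordinary estimation. Theorem 1 applies at the same instances whenever they satisfy the margin condition. If $v$ includes an intercept, that is so for almost every $\theta$, because distribution functions are differentiable almost everywhere.

**Theorem 3.** *Suppose that a smooth instance satisfies Assumption 1 and violates Assumption 3. Fix $h_0>0$ and any algorithm, and let $\bar R(T)$ be the supremum of its regret over the twins with $\|u\|\le h_0$. Then*
$$\limsup_{T\to\infty}\bar R(T)/\log T=\infty .$$
*If $H$ exists and $Hu\ne0$ for some $u\in N$, then $\bar R(T)\ge cT^{1/3}$ for some $c>0$ and all large $T$.*

For smooth instances satisfying Assumptions 1 and 2, logarithmic regret over nearby twins is therefore attainable exactly when Assumption 3 holds. In particular, it requires at least $\operatorname{rank}(H)$ instruments.

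### 5.2 Statistical Inference

**Theorem 4.** *Under Assumptions 1–3, the final estimate $\hat\alpha_T$ of IV-Audit satisfies $\sqrt T\,\Pi(\hat\alpha_T-\alpha)\rightsquigarrow\mathcal N(0,V)$. Moreover, $\hat M\hat\Lambda\hat M^\top\to V$ in probability.*

If $N=\{0\}$ and $\Lambda=\sigma^2\mathbb E[zz^\top]$, then $V$ is the covariance matrix reported by LLZ. For general $\Lambda$, two-stage least squares corresponds to one feasible $M$, so $V$ is no larger than its sandwich covariance.

## 6. Conclusions

Instruments permit logarithmic regret when they identify the optimal policy locally. The agent then pays separately for estimating the decision boundary and for refuting distant beliefs that the instruments leave open.

Some limitations remain. When $N\ne\{0\}$, we approach the optimal constant as $j$ grows, and we do not show that a single algorithm attains it. The lower bound on the constant assumes smoothness and stability. The alarm is a nonconvex search, and we make no claim about computation or moderate horizons.

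# Appendix

Throughout, $T$ is large, and $C,c>0$ denote constants independent of $T$. A probability is *negligible* if it is $O(\lambda^{-m})$ for every $m$. Assumptions 1–3 are in force in Appendices A–D unless stated otherwise.

## A. Losses and Designs

**Lemma 1.**

(a) *Almost surely, $Y_a(u)\le\ell_a$ for all $u\in N\setminus\mathcal B$, and $|Y_a(u)|\le C\|u\|\ell_a$ for all $u\in N$. This part does not use Assumption 2.*

(b) *Let $u\in N$ be small and let $a=a(v,\alpha+u+e)$. Then $\ell_a\le C\|e\|$, $\Pr(a\ne a^*)\le C\|e\|$ and $\mathbb E\ell_a\le C\|e\|^2$.*

(c) *If $H$ exists, then in (b), $\mathbb E\ell_a\le\frac12e^\top He+o(\|e\|^2)$ as $(u,e)\to0$.*

*Proof.* (a) On $N\setminus\mathcal B$ we have $F=0$. This gives the first claim on a countable dense subset, and then everywhere by continuity. For the second claim, apply the first to $\pm cu/\|u\|$.

(b) Put $\ell_a^\circ=\ell_a-Y_a(u)$. By (a), it lies between $(1-\kappa)\ell_a$ and $(1+\kappa)\ell_a$, where $\kappa=C\|u\|\le1/2$. The chosen arm maximizes $Y_a(e)-\ell_a^\circ$, so $\ell_a/2\le Y_a(e)\le C\|e\|$. Now apply Assumption 2.

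(c) The function $F^\circ(e)=\mathbb E\max_a\{Y_a(e)-\ell^\circ_a\}$ lies between the two values $(1\pm\kappa)F(e/(1\pm\kappa))$. Hence $F^\circ(e)=\frac12e^\top He+o(\|e\|^2)$. For fixed $h>0$, evaluating the maximum at the chosen arm gives
$$F^\circ((1+h)e)\ge(1+h)F^\circ(e)+h\,\mathbb E\ell_a^\circ .$$
Thus $\mathbb E\ell^\circ_a\le\frac{1+h}2e^\top He+o(\|e\|^2)$, and $h$ is arbitrary. ∎

Define $I(w)=\inf_{u\in\mathcal B}I(w,u)$ and $I_j(w)=\inf_{u\in\mathcal B}\max_{i\le j}G(w,\phi_i,u)$. Both are infinite if $\mathcal B$ is empty.

**Lemma 2.** *Let $w$ be a design bounded away from zero.*

(a) *Under Assumption 1 alone, $I(w,u)\to\infty$ as $\|u\|\to\infty$ in $N$.*

(b) *$I(w)>0$ and $I_j(w)\uparrow I(w)$. In particular, $C_{\rm exp}<\infty$.*

(c) *$\limsup_j\min_{i\le j}\operatorname{cost}(w_i)/I_j(w_i)\le C_{\rm exp}$.*

*Proof.* For finite measures of equal mass on a compact metric space, the Donsker–Varadhan formula can be written
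$${\rm KL}(\mu\|\nu)=\sup_{\phi\text{ continuous}}\Big\{\int\phi\,d\mu-\int(e^\phi-1)\,d\nu\Big\}.$$
Apply it on $\{1,\dots,K\}\times[-\infty,\infty]^{p+q+1}$ to the $w$-weighted laws of $(a,v,z,R^*-Y_a(u))$ and $(a,v,z,R^*)$. The $\phi_i$ are uniformly dense by the Stone–Weierstrass theorem, so
$$I(w,u)=\sup_iG(w,\phi_i,u).\tag{A.1}$$
Each function $G(w,\phi_i,\cdot)$ is Lipschitz.

(a) If all blocks of $u$ equal $y$, then $Au=\mathbb E[zv^\top]y$. So $N$ contains no nonzero vector of this form, and every $u\in N$ has two blocks at distance at least $c\|u\|$. Also, $v$ is bounded and $\mathbb E[vv^\top]$ is positive definite. The Paley–Zygmund inequality therefore gives $c_0>0$ with
$$\Pr\big(\max_a|Y_a(u)|\ge c_0\|u\|\big)\ge c_0,\qquad u\in N.\tag{A.2}$$
Given $m>0$, choose $r_0$ so that $\Pr(|R^*|>r_0)$ is at most both $c_0/2$ and $(Ke^m\sup w)^{-1}$. Let $\phi=m\min\{1,(|r|-r_0)_+\}$. If $c_0\|u\|\ge2r_0+1$, then $G(w,\phi,u)\ge mc_0(\inf w)/2-1$. Approximating $\phi$ uniformly, we find a single $\phi_i$ for which $G(w,\phi_i,\cdot)$ exceeds any prescribed level outside a ball in $N$.

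(b) No probability law on $\mathbb R$ equals a nonzero translate of itself. So (A.2) gives $I(w,u)>0$ on $\mathcal B$. By (A.1), $I(w,\cdot)$ is lower semicontinuous, and (a) then gives $I(w)>0$. For finite $I'<I(w)$, the sets $\{u\in\mathcal B:\max_{i\le j}G(w,\phi_i,u)\le I'\}$ decrease to the empty set. They are eventually compact by the proof of (a), so they are eventually empty.

(c) We may assume $\mathcal B\neq\emptyset$. Adding a small constant to a nearly optimal design gives $w$ with $I(w)\ge1$ and $\operatorname{cost}(w)<C_{\rm exp}+\eta$. By (b), $I_j(w)>1-\eta$ for some $j$. Both $I_j$ and the cost are continuous in $w$ for the $L^1$ norm, and $w$ is an $L^1$ limit of designs $w_i$. So some $w_i$ satisfies both strict inequalities. Finally, $I_j$ increases with $j$. ∎

## B. Initialization and Greedy Periods

This section applies to both values of $n$. Let $\delta=n^{-1/3}$ and $\hat\Pi=\hat A^+\hat A$. Note that $\hat M\hat A=\hat\Pi$, and that $\hat M$ has the same range as $\hat\Pi$.

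**Lemma 3.** *On an event $\mathcal E_0$ of probability at least $1-Ce^{-cn^{1/3}}$,*
$$\|\bar\alpha-\alpha\|+\|\hat A-A\|+\|\hat\Pi-\Pi\|+\|\hat\Lambda-\Lambda\|\le C\delta,\qquad\|\hat M\|\le C,\qquad\hat M\Lambda\hat M^\top=V+o(1).$$
*The bound on $\bar\alpha$ uses only Assumption 1. If $\mathcal B\ne\emptyset$, then with probability tending to one, $\hat w$ maximizes $I_j(w)/\operatorname{cost}(w)$ over $w_1,\dots,w_j$.*

*Proof.* By Bernstein's inequality, an average of $n$ i.i.d. sub-exponential variables is within $\delta$ of its mean, except with probability $2e^{-cn^{1/3}}$. This gives the bounds on $\bar\alpha$ and $\hat\Lambda$.

The arm $a(v_t,\bar\alpha)$ then differs from $a_t^*$ only if $\Delta_t\le C\delta$. By the same inequality, this happens in a fraction at most $C\delta$ of the periods. The untruncated estimate of $A$ thus has error at most $C\delta$. Since $\delta=o(n^{-1/4})$, truncation preserves this order and gives $\operatorname{rank}\hat A=\operatorname{rank}A$. For matrices of equal rank, Wedin (1973) shows that
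$$\|B^+-B'^+\|\le3\|B^+\|\,\|B'^+\|\,\|B-B'\|.$$
This bounds $\hat\Pi-\Pi$.

Let $\kappa=1/\log n$, and define $M_\kappa$ as $\hat M$ is defined, but from $A$ and $\Lambda+\kappa{\rm Id}$. Wedin's bound gives $\|\hat M-M_\kappa\|\le C\delta\kappa^{-2}\to0$. Let $M_0$ attain $V$. The Gauss–Markov optimality of $M_0$ and of $M_\kappa$ yields
$$V+\kappa M_\kappa M_\kappa^\top\preceq M_\kappa(\Lambda+\kappa{\rm Id})M_\kappa^\top\preceq V+\kappa M_0M_0^\top .$$
So $M_\kappa$ is bounded and $M_\kappa\Lambda M_\kappa^\top\to V$.

For the last claim, $\hat F$, $\widehat{\operatorname{cost}}$ and the finitely many functions $\hat G$ have errors $O_p(\delta\log n)$, uniformly over $\|u\|\le\log n$. The plug-in error has this order by the bounds above. The sampling error does too, by Hoeffding's inequality on a $\delta$-net and Lipschitz continuity in $u$.

Since $\delta\log n=o(n^{-1/4})$, two statements hold with probability tending to one. Every $u\in\hat{\mathcal B}$ has $F(u-\Pi u)>0$, and so lies within $o(1)$ of $\mathcal B$. Any fixed $u\in N$ with $F(u)>0$ lies within $o(1)$ of $u-\hat\Pi u\in\hat{\mathcal B}$. Hence each of the $j$ estimated ratios is consistent. ∎

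Whether a period is greedy is decided before its triple is drawn. The triples used in (3) are therefore i.i.d. and independent of Phase 1. In this section we index them by $s=n+1,\dots,T$, extending the sequence if necessary.

On $\mathcal E_0$, the map ${\rm Id}-\hat\Pi$ is a bijection from $N$ to $\ker\hat A$ whose inverse has norm at most 2. So there is $u^\circ\in N$ with $\|u^\circ\|\le C\delta$ such that $\bar\alpha-\alpha-u^\circ$ lies in the range of $\hat\Pi$. The errors
$$e_s=\beta_s-\alpha-u^\circ$$
all stay in that range. Put $Z_s=\sum_{i=n+1}^sz_i\varepsilon_i$.

**Lemma 4.** *On an event $\mathcal E_1\subseteq\mathcal E_0$ of probability at least $1-C\lambda e^{-cn^{1/3}}$, for all $n\le s\le T$,*
$$\|e_s\|\le Cn^{1/6}s^{-1/2},\qquad \|e_s-s^{-1}\hat MZ_s\|\le C\big(n^{2/3}s^{-1}+n^{-1/12}s^{-1/2}\big).\tag{B.1}$$
*The expected loss of greedy periods on $\mathcal E_1$ is $O(\lambda+n^{1/3})$. If $H$ exists and $n=\lceil\sqrt\lambda\rceil$, it is at most $(C_{\rm est}+o(1))\lambda$.*

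*Proof.* Condition on Phase 1 and assume $\mathcal E_0$. The safeguard ensures $\|e_s\|\le2n^{-1/4}$. Let $A_s$ be the conditional mean of $z_s\tilde v_s^\top$ given the past. Lemma 1(b) gives $\|A_s-A\|\le C\|e_{s-1}\|$. Since $Au^\circ=0$ and $\hat M\hat Ae_{s-1}=e_{s-1}$, the update (3) reads
$$se_s=(s-1)e_{s-1}+\hat Mz_s\varepsilon_s-\xi_s-b_s,\tag{B.2}$$
where
$$\xi_s=\hat M(z_s\tilde v_s^\top-A_s)(e_{s-1}+u^\circ),\qquad b_s=\hat M(A-\hat A)e_{s-1}+\hat M(A_s-A)(e_{s-1}+u^\circ).$$
The $\xi_s$ are martingale differences bounded by $Cn^{-1/4}$, and $\|b_s\|\le Cn^{-1/4}\|e_{s-1}\|$. Apply the maximal Azuma–Hoeffding inequality on each of the $O(\lambda)$ dyadic blocks. With the stated probability, for all $s\le T$,
$$\|Z_s\|\le n^{1/6}\sqrt s,\qquad\Big\|\sum_{i\le s}\xi_i\Big\|\le n^{-1/12}\sqrt s.\tag{B.3}$$
Call this event $\mathcal E_1$.

We have $n\|e_n\|\le Cn^{2/3}$. Suppose that before step $s$ the safeguard has not been used and $\|e_i\|\le C_1n^{1/6}i^{-1/2}$. Then $\sum_{i\le s}\|b_i\|\le CC_1n^{-1/12}\sqrt s$. Summing (B.2), the proposed update satisfies
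$$s\|e_s\|\le Cn^{1/6}\sqrt s+CC_1n^{-1/12}\sqrt s\le C_1n^{1/6}\sqrt s,$$
for a suitable fixed $C_1$ and large $n$. It is within $O(\delta)$ of $\bar\alpha$, so it is accepted. Induction proves both parts of (B.1).

Let $\chi_s$ indicate that $\mathcal E_0$ holds and that (B.3) holds up to step $s$. This indicator is known before step $s+1$, and it implies (B.1) at $s$. By Lemma 1(b), the expected loss on $\mathcal E_1$ is at most $C\sum_s\mathbb E[\chi_s\|e_s\|^2]$. When $H$ exists, Lemma 1(c) bounds it by $\sum_s\mathbb E[\chi_s(\frac12e_s^\top He_s+o(1)\|e_s\|^2)]$.

The term $s^{-1}\hat MZ_s$ has mean zero and covariance at most $(V+o(1))/s$. The squared remainders in (B.1) sum to $O(n^{1/3}+n^{-1/6}\lambda)$. Both loss bounds now follow from the Cauchy–Schwarz inequality. ∎

## C. Audit Periods

In this section $n=\lceil\sqrt\lambda\rceil$, and periods are indexed by calendar time.

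**Lemma 5.** *Under Assumption 1 alone, with probability at least $1-2/T$, the total loss before Phase 3 is at most $2\lambda^{11}$.*

*Proof.* In an audit, $r_\alpha=v^\top\alpha_{\hat a}+\varepsilon$ does not depend on $\iota$. Put $y=\sum_a\pi_a(e^{\phi(a,v,z,r_\alpha)}-1)$. Given the past and $(v,z,\varepsilon)$, the mean of $e^{X(\phi,\alpha)}$ is $(1+y)e^{-y}\le1$. So $e^{S(\phi_i,\alpha)}$ is a nonnegative supermartingale. By Ville's inequality, $\alpha$ ever violates a score constraint with probability at most $\sum_ie^{-\lambda-i}\le1/T$.

The moment constraint fails at $\alpha$ with probability at most $CTe^{-c\lambda^2}\le1/T$. Outside these events, $\alpha\in\mathcal C_t$ throughout. A greedy period can then follow period $t$ only if $L_t(\alpha)\le\lambda^{11}$. There are $O(\lambda^3)$ other periods, each with bounded loss. ∎

**Lemma 6.** *Fix $h>0$. Outside an event of negligible probability, every $\beta$ that raises an alarm satisfies $\operatorname{dist}(\beta-\alpha,\mathcal B)\le h$. In particular, there are then no alarms if $\mathcal B=\emptyset$.*

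*Proof.* Work on $\mathcal E_1$. By the Hoeffding and Chernoff bounds, we may also assume that, for all $t\le T$,
$$\Big\|\sum_{s\le t}z_s\varepsilon_s\Big\|+\Big\|\sum_{s\le t}(z_sv_s^{*\top}-A)\Big\|\le\lambda\sqrt t,$$
$$\#\{s\le t:\Delta_s\le\lambda^2/\sqrt s\}\le C\lambda^2\sqrt t,\qquad \#\{s\le t:\Delta_s\le\lambda^6/\sqrt t\}\le C\lambda^6\sqrt t.\tag{C.1}$$

In period $t$ of Phase 2, the index of the current estimate is at least $t/(2\lambda^3)$. By (B.1) and Lemma 1(b),
$$\ell_{\hat a}\le\lambda^2/\sqrt t.\tag{C.2}$$
Combine this with the first count in (C.1), and allow for the $O(\lambda^3)$ periods that are not greedy. At most $C\lambda^3\sqrt t$ mistakes are made up to time $t$. Partial summation also gives $L_t(\alpha)\le C\lambda^5$.

Suppose that $\beta=\alpha+u$ raises an alarm at time $t$. Then $\|u\|\le2\lambda$ and $\lambda^{11}<L_t(\beta)\le C\lambda t$, so
$$t\ge c\lambda^{10}.\tag{C.3}$$
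The count of mistakes gives $\|\sum_{s\le t}z_s\tilde v_s^\top-tA\|\le C\lambda^3\sqrt t$. The moment constraint then gives $t\|Au\|\le C\lambda^4\sqrt t$. Hence $u=u'+u''$, with $u'=u-\Pi u\in N$ and $\|u''\|\le C\lambda^4/\sqrt t=o(1)$.

If $\operatorname{dist}(u,\mathcal B)>h$, then $(1+c/\lambda)u'\notin\mathcal B$ for a small $c$. Lemma 1(a) gives $Y_a(u')-\ell_a\le-c\ell_a/(2\lambda)$ and $|Y_a(u')|\le C\lambda\ell_a$. The two parts of (1) therefore satisfy
$$\max_a\{Y_a(u)-\ell_a\}\le C\lambda^4t^{-1/2}\,\mathbb I(\Delta_s\le\lambda^6/\sqrt t),$$
$$\ell_{a_s}-Y_{a_s}(u)\le C\lambda\ell_{a_s}+C\lambda^4t^{-1/2}\,\mathbb I(a_s\ne a_s^*).$$
Summing over $s\le t$ gives $L_t(\beta)\le C\lambda^{10}$, which contradicts the alarm. ∎

**Lemma 7.** *Fix a candidate design $w$ and a finite $I'\in(0,I(w))$. The probability that $\hat w=w$ and more than $k=\lceil\lambda^2/I'\rceil$ audits occur is negligible.*

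*Proof.* By Lemma 6, we may assume $\mathcal B\ne\emptyset$. Lemma 2(b) and Lipschitz continuity give $i_0$, $h>0$ and $I''>I'$ such that
$$\max_{i\le i_0}G(w,\phi_i,u)\ge I''\quad\text{whenever }\operatorname{dist}(u,\mathcal B)\le2h.\tag{C.4}$$

On $\mathcal E_0$, the safeguard makes the conditional probability of $\hat a\ne a^*$ uniformly $o(1)$. Suppose that $\hat a=a^*$ and $\beta=\alpha+u$. Then $r_\beta=R^*-Y_a(u)$ if $\iota=a$, and $r_\beta=R^*$ if $\iota=0$. The latter case has probability $1-O(1/\lambda)$. Hence, uniformly in $\beta$ and $i\le i_0$,
$$\mathbb E[X(\phi_i,\beta)\mid\text{past}]=\frac{G(w,\phi_i,u)+o(1)}{\lambda},\qquad \mathbb E[X(\phi_i,\beta)^2\mid\text{past}]\le\frac C\lambda .$$

The increments are bounded. By Freedman's martingale Bernstein inequality, their sum over the first $k$ audits is within $\lambda^{2/3}$ of the sum of their conditional means, except with probability $2e^{-c\lambda^{1/3}}$. Take a union bound over $i\le i_0$ and over a $\lambda^{-2}$-net of $\{\|\beta\|\le\lambda\}$, whose size is polynomial in $\lambda$. The increments are Lipschitz in $\beta$, so passing to the net changes each sum by $O(1)$.

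After $k$ audits, every $\beta$ with $\|\beta\|\le\lambda$ covered by (C.4) thus has a score of at least $(I''/I'-o(1))\lambda>\lambda+i_0$. It is excluded from $\mathcal C_t$. By Lemma 6, no further alarm occurs. ∎

## D. Proofs of Theorems 1 and 4

**Proof of Theorem 1.** For part 1, Lemma 5 bounds the loss before Phase 3. In Phase 3, Lemma 3 gives $\|\bar\alpha-\alpha\|\le C\delta$, except with probability $Ce^{-c\lambda^{4/3}}\le1/T$. The safeguard then bounds each greedy loss by $Cn^{-1/4}\le C/\lambda$. Thus $\Pr(L_T(\alpha)\ge\eta T)\le3/T$ for large $T$, under Assumption 1 alone.

For parts 2 and 3, choose $I'(w)<I(w)$ for each of the $j$ designs. Let $\mathcal E$ be the intersection of $\mathcal E_1$ with the events of Lemmas 6 and 7. Its complement has negligible probability, and Phase 3 does not occur on $\mathcal E$.

By Lemma 5, the expected loss before Phase 3 on $\mathcal E^c$ is at most $2\lambda^{11}\Pr(\mathcal E^c)+C=O(1)$. Conditional on entering Phase 3, Lemma 4 bounds its expected loss by $C\lambda^4+CT\lambda e^{-c\lambda^{4/3}}$. So Phase 3 contributes $o(1)$. Phase 1 costs $O(\sqrt\lambda)$, and Lemma 4 bounds the loss of greedy periods on $\mathcal E$.

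It remains to count the audits on $\mathcal E$. When the current estimate satisfies (B.1), an audit has conditional expected loss at most $\operatorname{cost}(\hat w)/\lambda+C\lambda^{-3}$, by (C.2) and (C.3). Sum this over the first $\lceil\lambda^2/I'(\hat w)\rceil$ audits, divide by $\lambda$, and let each $I'(w)$ increase to $I(w)$. The contribution to $\limsup\mathsf{Regret}(T)/\lambda$ is at most
$$\limsup_T\mathbb E[\operatorname{cost}(\hat w)/I(\hat w)].$$
This is finite by Lemma 2(b), and it is zero if $\mathcal B=\emptyset$. Otherwise, Lemma 3 bounds it by $\min_{i\le j}\operatorname{cost}(w_i)/I_j(w_i)$. Lemma 2(c) completes the regret bounds.

For uniformity, a twin with small $u$ has the same $(v,z)$, $a^*$, $R^*$, $A$ and $G$. Its gaps change by at most a factor of two, and its noise tails are uniformly bounded. Its matrix $\Lambda$ stays uniformly invertible. Its set $\mathcal B$ is translated by $-u$, so (C.4) applies with radius $h$ when $\|u\|\le h$. All constants in the $O(\lambda)$ bound can therefore be chosen independently of $u$. ∎

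**Proof of Theorem 4.** On $\mathcal E$, the final index is $s=T-O(\lambda^3)$. Kolmogorov's maximal inequality gives $Z_s-Z_T=o_p(\sqrt T)$. Since $\Pi u^\circ=0$, (B.1) yields
$$\sqrt T\,\Pi(\hat\alpha_T-\alpha)=\Pi\hat MZ_T/\sqrt T+o_p(1).$$
Here $Z_T/\sqrt T\rightsquigarrow\mathcal N(0,\Lambda)$, independently of $\hat M$. Also $\Pi\hat M=\hat M+o_p(1)$, because $\hat\Pi\hat M=\hat M$. Both claims follow from Lemma 3. ∎

## E. Proof of Theorem 2

We include the algorithm's random seed in its history. Its rule in period $t$ is then a map from $(v,z)$ to an arm, determined by the past. We use the data-processing inequality
$${\rm KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2,\tag{E.1}$$
valid for any event $E$. Steps 1–4 bound the cost of small mistakes, and Step 5 adds the cost of large ones.

**Step 1: The family.** Let $P$ be the law of $(v,z,\varepsilon')$. In Steps 1–4, unsubscripted expectations refer to $P$. Smoothness makes $\Lambda$ invertible. Put $J=A^\top\Lambda^{-1}A$ and $\zeta=A^\top\Lambda^{-1}z$. Choose $\eta'>0$ so small that $J'=J+\eta'{\rm Id}$ satisfies $J^+\preceq(1+\eta/4)J'^{-1}$.

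Let $\psi$ be $\zeta\varepsilon'\mathbb I(|\varepsilon'|\le B)$ minus its mean, and set
$$b=\mathbb E[(\varepsilon'\psi-v^*)z^\top]\,\mathbb E[zz^\top]^{-1}z .$$
Both are bounded. As $B\to\infty$, we have $\psi\to\zeta\varepsilon'$ and $b\to-\tau^2\zeta$ in $L^2$. Since $\mathbb E[(\varepsilon'^2+\tau^2)\zeta\zeta^\top]=J$, we can fix $B$ with
$$\mathbb E[\psi\psi^\top]+\tau^{-2}\mathbb E[bb^\top]\preceq J+\tfrac{\eta'}4{\rm Id}.$$

For $\|\theta\|<r$, instance $\theta$ has coefficients $\alpha+\theta$. It draws $(v,z,\varepsilon')$ from $(1+\theta^\top\psi)P$ and has noise
$$\varepsilon'-\frac{\theta^\top(v^*+b)}{1+\theta^\top\psi}+\tau\xi ,$$
where $v^*$ still refers to $\alpha$. Its IV moment is $\mathbb E[z(\varepsilon'\psi-v^*-b)^\top]\theta=0$. For small $r$, it is smooth and satisfies Assumption 1. Stability gives Assumption 3.

The matrices $A$ and $\Lambda$ of instance $\theta$ are continuous at $\theta=0$, and the rank is constant. So $V(\theta)\to J^+$, and $V(\theta)\preceq(1+\eta/2)J'^{-1}$ for small $r$.

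The value function $W_\theta(\beta)=\mathbb E[(1+\theta^\top\psi)\max_av^\top\beta_a]$ is a linear combination of $2d+1$ fixed convex functions, obtained by splitting each coordinate of $\psi$ by sign. For almost every $\theta$, all of them have second-order expansions at $\alpha+\theta$. Let $H'$ be the Hessian of $W=W_0$ there. Since $(1+Cr)W-W_\theta$ is convex,
$$C_{\rm est}(\theta)\le(1+Cr)(1+\eta/2)\cdot\tfrac12\operatorname{tr}(H'J'^{-1}).\tag{E.2}$$

**Step 2: Information in one period.** Enlarge each period's record by $\varepsilon'_t$ and by an independent signal $\mathcal N(\theta,4\,{\rm Id}/\eta')$. The algorithm ignores both. Let $\mathbb P_\theta$ be the law of the enlarged history.

Given $(v,z,\varepsilon')$ and the arm, the reward is normal with variance $\tau^2$. The gradient of its mean in $\theta$ is $\tilde v-v^*-b+O(r)$. Let $\omega_t$ be the $P$-probability that the period-$t$ rule differs from $a^*$. The one-period divergence between parameters $\theta$ and $\theta+u$ in the ball is then at most
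$$\tfrac12u^\top\Big(\mathbb E[\psi\psi^\top]+\tau^{-2}\mathbb E[bb^\top]+\tfrac{\eta'}4{\rm Id}\Big)u+C(r+\omega_t)\|u\|^2 .$$
It is always at most $C\|u\|^2$. For small $r$ and $\kappa$, it is at most $\frac12u^\top J'u$ whenever $\omega_t\le\kappa$.

Fix $\gamma>0$. Let $\rho_t$ be the $P$-mean of $\min(\ell_a^\theta,\gamma)$ under the period-$t$ rule, where the superscript refers to the coefficients $\alpha+\theta$. Choose $h_1$ with $P(\Delta\le h_1)\le\kappa/2$, and reduce $r$ so that $|\ell^\theta_a-\ell_a|\le h_1/2$. Then
$$\omega_t>\kappa\quad\Longrightarrow\quad\rho_t\ge\tfrac\kappa2\min(h_1/2,\gamma).\tag{E.3}$$

**Step 3: Prediction along segments.** Consider a segment $\{\theta_0+yu:y\in[y_1,y_2]\}$ in the ball, with $u\ne0$ and $y_1<y_2$ rational and $\theta_0\perp u$. Let $m_t$ be the $P$-mean of $\tilde v$ under the period-$t$ rule. Let $\hat\theta_t$ be the first minimizer along the segment of $W(\alpha+\theta')-m_t^\top\theta'$. It depends only on the past and the segment. Let $Q$ be the law of the enlarged history when each period $t$ is generated with parameter $\hat\theta_t$.

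The added signals give an estimate $\bar y\sim\mathcal N(y,C/T)$. So $E_y=\{|\bar y-y|\le\lambda/\sqrt T\}$ has probability tending to one under $\mathbb P_{\theta_0+yu}$. On the other hand, $\int Q(E_y)\,dy\le2\lambda/\sqrt T$. The series $\sum_{T=2^k}\sqrt T\lambda^{-3}Q(E_y)$ therefore has a finite integral, and it converges for almost every $y$. For such $y$ and $\theta=\theta_0+yu$, (E.1) gives
$$\liminf_{T=2^k}{\rm KL}(\mathbb P_\theta\|Q)/\lambda\ge\tfrac12 .\tag{E.4}$$
There are countably many choices of $(u,y_1,y_2)$. By Fubini's theorem, almost every $\theta$ satisfies (E.4) for every such segment through it. Fix one such $\theta$ at which the Hessians of Step 1 exist.

**Step 4: Small mistakes.** Let $\nu_i$ be the positive eigenvalues of $H'J'^{-1}$, and fix $\epsilon\in(0,1/3)$. Diagonalize $H'$ and $J'$ simultaneously and perturb the basis. This gives a matrix $U$ with rational columns $u_i$ such that
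$$u_i^\top J'u_i\le1,\qquad(1-\epsilon)\operatorname{diag}(\nu)\prec U^\top H'U\prec(1+\epsilon)\operatorname{diag}(\nu).$$
For each $i$, take a segment through $\theta$ in direction $u_i$ with $y_2-y_1\le h$, where $h$ will be small. Write its period-$t$ minimizer as $\theta+x_iu_i$, and its law from Step 3 as $Q_i$.

Let $F'$ be the function $F$ for coefficients $\alpha+\theta$ and law $P$. Put $g=U^\top(m_t-\nabla W(\alpha+\theta))$. Then $x_i$ minimizes $F'(xu_i)-g_ix$ over an interval containing zero. Compare $x_i$ with $\vartheta x_i$, for a fixed $\vartheta<1$ close to one. For small $h$,
$$g_ix_i\ge\frac{F'(x_iu_i)-F'(\vartheta x_iu_i)}{1-\vartheta}\ge(1-\epsilon)\nu_ix_i^2 .$$
Also for small $h$, every arm $a$ satisfies
$$Y^\theta_a(Ux)-\max_{a'}\{Y^\theta_{a'}(Ux)-\ell^\theta_{a'}\}\le\min\{\ell^\theta_a,Y_a^\theta(Ux)\}\le\min(\ell^\theta_a,\gamma).$$
Averaging under the period-$t$ rule gives
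$$\rho_t\ge g^\top x-F'(Ux)\ge\frac{1-3\epsilon}2\sum_i\nu_ix_i^2 .$$

Let $d_{t,i}$ be the one-period divergence between $\theta$ and $\theta+x_iu_i$. If $\omega_t\le\kappa$, then $d_{t,i}\le x_i^2/2$, so $\rho_t\ge(1-3\epsilon)\sum_i\nu_id_{t,i}$. If $\omega_t>\kappa$, the same inequality holds for small $h$, by (E.3) and $d_{t,i}\le Ch^2$. The chain rule yields
$$\sum_t\mathbb E_\theta\rho_t\ge(1-3\epsilon)\sum_i\nu_i\,{\rm KL}(\mathbb P_\theta\|Q_i).$$
Apply (E.4) and let $\epsilon\downarrow0$. Then use (E.2) and $1+\theta^\top\psi\ge1-Cr$. If $r$ was chosen small enough, then for every $\gamma>0$,
$$\liminf_{T=2^k}\frac1\lambda\sum_t\mathbb E_\theta\min(\ell^\theta_{a_t},\gamma)\ge(1-\eta)C_{\rm est}(\theta).\tag{E.5}$$
This proves the theorem when $N=\{0\}$, without using reliability.

**Step 5: Large mistakes.** From now on all notation refers to instance $\theta$, and histories are not enlarged. Define the design
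$$w_T(a,v,z)=\lambda^{-1}\sum_t\Pr(a_t=a\mid v_t=v,z_t=z).$$
Its cost is $\mathsf{Regret}(T)/\lambda$. Pass to a dyadic subsequence attaining the liminf, along which we may assume that the cost is bounded.

Take $u\in N$ with $F(u)>0$. By (1), Lemma 1(a) and the law of large numbers, the event $\{L_T(\alpha+\theta+u)\ge F(u)T/2\}$ has probability tending to one. Under the twin $u$, reliability bounds its probability by $T^{-1+o(1)}$. By the chain rule, the divergence between the two laws is $\lambda I(w_T,u)$. So (E.1) gives
$$\liminf I(w_T,u)\ge1.\tag{E.6}$$

We next make this uniform in $u$. The conditional noise density $f$ is a mixture of normal densities with variance $\tau^2$, so $\log f(x)+x^2/(2\tau^2)$ is convex. Hence $D_{v,z}(y)-y^2/(2\tau^2)$ is concave. Data processing gives $0\le D_{v,z}(y)\le y^2/(2\tau^2)$. Together these facts make $D_{v,z}$ Lipschitz on bounded intervals, uniformly in $(v,z)$. By Lemma 1(a), on bounded subsets of $N$,
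$$|I(w_T,u)-I(w_T,u')|\le C\operatorname{cost}(w_T)\|u-u'\|.$$
Thus (E.6) holds uniformly on bounded subsets of $\mathcal B$.

Fix $\epsilon\in(0,1)$. By Lemma 2(a), the constant design $\epsilon$ has $I(\epsilon,u)\ge1$ outside some ball in $N$. Put $w_T'=w_T\,(1-\gamma/\ell_a)_+$, with $w'_T=0$ where $\ell_a=0$. Inside that ball, $D_{v,z}(Y_a(u))\le C\ell_a^2$, so
$$I(w_T,u)-I(w_T',u)\le C\gamma\operatorname{cost}(w_T).$$
For small $\gamma$ and large $T$, the design $(w_T'+\epsilon)/(1-\epsilon)$ is therefore feasible in (2). Hence $\operatorname{cost}(w_T')\ge(1-\epsilon)C_{\rm exp}-\epsilon\operatorname{cost}(1)$. Finally,
$$\frac{\mathsf{Regret}(T)}\lambda=\operatorname{cost}(w_T')+\frac1\lambda\sum_t\mathbb E\min(\ell_{a_t},\gamma).$$
Apply (E.5) and let $\epsilon\downarrow0$. ∎

## F. Proof of Theorem 3

The set $\{u\in N:F(u)=0\}$ is convex and contains zero, but it is not a neighborhood of zero in $N$. So some $u\in N$ has $F(hu)>0$ for all $h>0$. Scale $u$ so that $\|u\|\le1$ and $|Y_a|\le1$, where $Y_a=Y_a(u)$. Define
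$$g(h)=\mathbb E\max_a\{h|Y_a|-\ell_a\}.$$
This function is convex, $g(0)=0$, and $0<F(hu)\le g(h)\le F(hu)+F(-hu)$ for $h>0$.

Let $P_h$ be the law of the history under the twin $hu$, and take $0<h,h'\le h_0$. Every arm satisfies $h'|Y_a|\le\ell_a+\max_{a'}\{h'|Y_{a'}|-\ell_{a'}\}$. Smoothness and the chain rule therefore give
$${\rm KL}(P_0\|P_{\pm h})\le\frac{h^2}{2\tau^2}\sum_t\mathbb E_0|Y_{a_t}|\le\frac{h^2}{2\tau^2h'}\big(\bar R(T)+Tg(h')\big).$$

By (1), the expected losses of any one-period rule under $hu$ and $-hu$ sum to at least $g(h)$. Hence $2\bar R(T)\ge Tg(h)\int\min(dP_h,dP_{-h})$. The Cauchy–Schwarz and Jensen inequalities give
$$\int\min(dP_h,dP_{-h})\ge\tfrac12\Big(\int\sqrt{dP_h\,dP_{-h}}\Big)^2\ge\tfrac12e^{-{\rm KL}(P_0\|P_h)-{\rm KL}(P_0\|P_{-h})}.$$
Combining these bounds,
$$4\bar R(T)\ge Tg(h)\exp\Big\{-\frac{h^2}{\tau^2h'}\big(\bar R(T)+Tg(h')\big)\Big\}.\tag{F.1}$$

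If $Hu\ne0$ for some $u\in N$, use that direction. Then $g(h)$ has exact order $h^2$. Take $h=h'=T^{-1/3}$. Either $\bar R(T)\ge T^{1/3}$, or the exponent in (F.1) is bounded and $\bar R(T)\ge cT^{1/3}$.

For the general claim, suppose that $\bar R(T)\le C_0\log T$ for all large $T$, with $C_0\ge1$. Put $h_k=(8C_0)^{-k}$ and $\varphi_k=-\log g(h_k)$. Convexity gives
$$\varphi_k-\varphi_{k-1}\ge\log(8C_0).\tag{F.2}$$
Apply (F.1) with $h=h_{k-1}$, $h'=h_k$ and $T=\lceil\varphi_ke^{\varphi_k}\rceil$. Both $\log T$ and $Tg(h_k)$ are asymptotic to $\varphi_k$. For large $k$, it follows that
$$\varphi_k-\varphi_{k-1}\le\log(5C_0)+Ch_k\varphi_k .$$
Since $\sum_kh_k<\infty$, this recursion implies $\varphi_k=O(k)$, and so $h_k\varphi_k\to0$. The last display then contradicts (F.2). ∎
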